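# THE NUMBER OF FLOW PROBLEMS NEEDED TO SOLVE THE HITCHCOCK PROBLEM FROM MINIMAL CUTS ALONE

Claude

*Autonomous unpublished manuscript*

**Introduction.** In the transportation problem of Hitchcock (**7**), $m\ge2$ origins hold supplies $a_i$, and $n\ge2$ destinations have demands $b_j$ with the same total. Given a matrix $D=(d_{ij})$ of costs, one seeks a *plan* $X=(x_{ij})$ which minimizes

$$\sum_{i,j}d_{ij}x_{ij}\tag{1}$$

subject to

$$x_{ij}\ge0,\qquad \sum_jx_{ij}=a_i,\qquad \sum_ix_{ij}=b_j.\tag{2}$$

Ford and Fulkerson (**6**), extending the method of Kuhn (**9**), solved this problem by a sequence of maximal flow problems. Between one flow problem and the next they change the dual variables. The change is computed from the costs, the current dual variables and the minimal cut just found. Neither the flow nor the numbers $a_i,b_j$ enter into it.

Zadeh (**13**) showed that this method may need exponentially many flow problems. For integer costs between $0$ and $C$, scaling the costs in the manner of (**2**; **12**) brings the number down to $O((m+n)\log(C+1))$. These results concern particular ways of using the cuts. Our question is how few flow problems suffice when the cuts are used in the best possible way.

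A *cut rule* is any procedure that chooses each flow problem from the costs and the earlier minimal cuts. It is a *price rule* if, as in (**6**), each flow problem is obtained by putting prices on the origins and admitting the cheapest routes into each destination. Precise definitions are in §1. The supplies and demands are assumed nondegenerate, as can be arranged by the usual perturbation. With

$$V=\binom{m+n-2}{m-1},\tag{3}$$

the results are as follows.

(a) For arbitrary real costs, some price rule needs at most $1+\lfloor\log_2V\rfloor\le m+n-2$ flow problems (Theorem 1).

(b) For $3\le m\le n$, every cut rule, even a randomized one, needs at least $\frac1{32}\log_2V$ in the worst case (Theorem 2). The best possible number is therefore $\Theta(m\log(1+n/m))$.

(c) The convergence proof in (**6**) rests on the growth of the dual objective, and this property cannot be kept. A deterministic price rule which starts as in (**6**) and never lowers the dual objective needs at least $3^{\lfloor n/4\rfloor}$ flow problems on some $n$ by $n$ problem (Theorem 3).

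(d) For deterministic price rules and $n\ge m(m-1)$, the bound $1+\lfloor\log_2V\rfloor$ is best possible to within $O(m\log m)$ flow problems (Theorem 4). Thus it is asymptotically exact when $\log n/\log m\to\infty$.

(e) Measured by the largest cost alone, the original method is exactly optimal among deterministic price rules. For integer costs between $0$ and $C$ it uses at most $C+1$ flow problems, and every such rule needs $C+1$ on some problem of size $C+1$ by $(C+1)^2$ (Theorem 5).

We know of no earlier lower bounds covering all such rules. Only flow problems are counted, and the rule in (a) is not claimed to run in polynomial time. The lower bounds do not apply to methods which read the supplies and demands, such as the scaling method of Edmonds and Karp (**4**). For square problems our bounds are $\lfloor n/4\rfloor$ and $2n-2$, and we have not determined the constant.

**1. Cuts, prices and rules.** We call $(a,b)$ the *data*, and write $a(I)$, $b(J)$ for sums over a set $I$ of rows or a set $J$ of columns. The data are *nondegenerate* if $a(I)=b(J)$ only when $I$ and $J$ are both empty or both full. Multiplying the data by a positive number changes none of the cuts or optimal prices below, so rational examples may be made integral.

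A *flow problem* is specified by a set of admissible cells. It asks for a matrix $X\ge0$ of largest total which vanishes outside these cells, and whose row and column sums are at most $a_i$ and $b_j$. The flow is *complete* if it is a plan. Let $N(I)$ be the set of columns having an admissible cell in a row of $I$, and put

$$F(I)=a(I)-b(N(I)).\tag{4}$$

By the minimal cut theorem, the maximal flow has value $\sum_i a_i-\max_I F(I)$. The labelling process of (**6**, §3) ends with a maximizer $I$ as its labelled rows and $N(I)$ as its labelled columns. We call this $I$ *the cut*. It is empty exactly when the flow is complete.

Since $F(I\cup I')+F(I\cap I')\ge F(I)+F(I')$, the maximizers of $F$ are closed under union and intersection. If $I\subsetneq I'$ are maximizers, then $a(I'\setminus I)=b(N(I')\setminus N(I))$. For nondegenerate data this forces $I=\emptyset$. A nonempty cut is then the *only* maximizer of $F$.

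For a vector $\alpha$ of *prices* on the rows, define

$$\beta_j=\min_i(d_{ij}-\alpha_i),\qquad \Phi(\alpha)=\sum_ia_i\alpha_i+\sum_jb_j\beta_j.\tag{5}$$

A cell is *tight* if $d_{ij}=\alpha_i+\beta_j$, and *slack* otherwise. The flow problem of $\alpha$ admits the tight cells, and $\alpha$ is *optimal* if this problem has a complete flow. Optimal prices exist by duality. Every plan satisfies

$$\sum_{i,j}d_{ij}x_{ij}-\Phi(\alpha)=\sum_{i,j}(d_{ij}-\alpha_i-\beta_j)x_{ij}\ge0.\tag{6}$$

Hence the optimal prices are the maximizers of $\Phi$, a plan on tight cells is cheapest, and every cheapest plan is tight for all optimal prices.

We identify price vectors which differ by a constant, and regard cells as edges joining rows to columns. For nondegenerate data the positive cells of a plan form a connected spanning graph, so the optimal prices are unique.

A *cut rule* is given $D$ but not the data. It repeatedly names a set of admissible cells and is told the cut. It finishes when it has posed the flow problem of a price vector and found the flow complete. This last problem is included in the count, and no limit is placed on the computation between problems. A *price rule* poses only flow problems of price vectors.

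The method of (**6**) starts from

$$\alpha_i=\min_jd_{ij},\tag{7}$$

and raises the prices on $I$ until a cell $(i,j)$ with $i\in I$, $j\notin N(I)$ becomes tight. Each column keeps a tight cell under this change, so the column variables of that method always agree with (5). It is therefore a price rule.

**2. A halving rule.** Call a price vector a *vertex* if its tight cells form a connected spanning graph. For a vector $y$, let $P(y)$ and $Q(y)$ be the sets of indices at which $y$ is largest and smallest, and put $\|y\|=\max_iy_i-\min_iy_i$.

The rule keeps a set $S$ of candidates, at first all the vertices. It chooses $\alpha$ to minimize

$$\sum_{\gamma\in S}\|\gamma-\alpha\|\tag{8}$$

and poses the flow problem of $\alpha$. If the cut $I$ is nonempty, it retains those $\gamma\in S$ for which

$$P(\gamma-\alpha)\subseteq I,\qquad Q(\gamma-\alpha)\cap I=\emptyset,\tag{9}$$

and repeats.

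Querying a median of the candidates is the device used by Emamjomeh-Zadeh, Kempe and Singhal (**5**) for searching graphs; a related one appears in (**3**). Lemma 1 is due to Balinski and Russakoff (**1**). Lemma 2 is a form of the known fact that steepest steps for functions such as $\Phi$ reduce the distance to the optimum (**8**; **10**). We prove both from the following observation.

(∗) *Let $P=P(\alpha'-\alpha)$. If a column has a row of $P$ tight at $\alpha$, then its tight rows at $\alpha'$ are exactly the rows of $P$ which were tight at $\alpha$.*

Indeed, $d_{ij}-\alpha'_i\ge\beta_j-\max_h(\alpha'_h-\alpha_h)$, with equality for just those rows.

LEMMA 1. *There are at most $V$ vertices.*

*Proof.* Choose a spanning tree of tight cells for each vertex. Its row degrees are $m$ positive integers with sum $m+n-1$, and there are $V$ such sequences. We show that the trees $T,T'$ of distinct vertices $\alpha,\alpha'$ have different sequences.

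Let $P=P(\alpha'-\alpha)$, and let $J$ be the set of columns tight with a row of $P$ at $\alpha$. The edges of $T$ meeting $P$ form a forest on $P\cup J$, so there are fewer than $|P|+|J|$ of them. Now root $T'$ at a row outside $P$. By (∗), the edge leading toward the root from any node of $P\cup J$ meets $P$. Thus at least $|P|+|J|$ edges of $T'$ meet $P$. ∎

LEMMA 2. *Let the data be nondegenerate, with optimal prices $\gamma$. If the cut $I$ at $\alpha$ is nonempty, then* (9) *holds.*

*Proof.* Let $X$ be a cheapest plan, and write $P=P(\gamma-\alpha)$, $Q=Q(\gamma-\alpha)$. The sets $N(\cdot)$ refer to $\alpha$. Since $F(I)>0$ and $F$ vanishes on the set of all rows, $I$ is a proper subset.

Suppose $R=P\setminus I$ is nonempty. By (∗), a column of $N(R)\setminus N(I)$ is tight at $\gamma$ only with rows of $R$, so $X$ fills it from $R$. Hence $b(N(R)\setminus N(I))\le a(R)$. This says $F(I\cup R)\ge F(I)$, contrary to the uniqueness of the maximizer.

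Suppose $R=Q\cap I$ is nonempty, and apply (∗) in passing from $\gamma$ to $\alpha$. A column to which $X$ ships from $R$ lies in $N(R)$, and all its tight rows at $\alpha$ belong to $Q$. It therefore lies in $N(I)\setminus N(I\setminus R)$. These columns have total demand at least $a(R)$, so $F(I\setminus R)\ge F(I)$, again a contradiction. ∎

THEOREM 1. *For any real costs and nondegenerate data, the halving rule finishes within $1+\lfloor\log_2V\rfloor$ flow problems.*

*Proof.* The optimal prices are a vertex, and by Lemma 2 they are never discarded. Suppose the cut $I$ is nonempty, and consider raising $\alpha$ on $I$ by a small $\epsilon>0$. Each term of (8) satisfying (9) falls by exactly $\epsilon$, and no other term rises by more than $\epsilon$. Since $\alpha$ minimizes (8), at most half the candidates satisfy (9). After $q$ nonempty cuts we thus have $1\le|S|\le V/2^q$. ∎

**3. Problems with one unknown.** We next construct data which are known except for one number $x$. The optimal prices will depend on many digits of $x$, while any flow problem reveals at most one ternary digit. The idea of making an outer part of a network drive an inner part back and forth is Zadeh's (**13**).

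Let $p\ge1$ and $k\ge2$ be integers with

$$m\ge2p+1,\qquad n\ge p(k+1).\tag{10}$$

Put $W_l=k^{p-l}$ and $E_l=(2k)^{p-l}$. There are rows $u_l,v_l$ for $0\le l<p$, and one further row which has both names $u_p,v_p$. Rows $u_0,v_0$ have supplies $x$ and $k^p-x$. For $1\le l\le p$, each row with index $l$ has supply $W_l$.

For $l=1,\dots,p$, *level $l$* consists of columns $c=0,\dots,k$, each with demand $W_l$. Let $w_l(c)$ be $u_l$ for even $c$ and $v_l$ for odd $c$. Column $c$ of level $l$ has costs

$$cE_l,\qquad 0,\qquad -cE_l\tag{11}$$

in rows $u_{l-1}$, $w_l(c)$, $v_{l-1}$, respectively. All other costs equal a sufficiently large integer $B$. Any remaining rows and columns have supply or demand zero. We restrict $x$ to $[\frac12,k^p-\frac12]$, and call $\frac12,\frac32,\dots,k^p-\frac12$ the *test values*.

LEMMA 3. *No price vector is optimal for two test values.*

*Proof.* Fix a test value $x_0=x$. We build a plan level by level. On reaching level $l$, rows $u_{l-1},v_{l-1}$ have amounts $x_{l-1}$ and $kW_l-x_{l-1}$ left, where $x_{l-1}$ is half an odd integer. Write

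$$x_{l-1}=gW_l+y,\qquad g=g_l\in\{0,\dots,k-1\},\qquad 0<y<W_l.$$

Row $u_{l-1}$ fills the columns before $g$ and sends $y$ to column $g$. Row $w_l(g)$ sends $W_l-y$ to column $g$, and row $w_l(g+1)$ sends $y$ to column $g+1$. Row $v_{l-1}$ supplies the rest of the level, which exhausts it.

If $l<p$, row $u_l$ is left with $x_l=y$ for even $g$ and $x_l=W_l-y$ for odd $g$. Row $v_l$ is left with $W_l-x_l$, as the next level requires. If $l=p$, all supplies are used and $y=\frac12$. Working backward, we see that the digits $g_1,\dots,g_p$ determine $x$.

Now put $\alpha(u_p)=0$, give any remaining rows price zero, and for $l=p,\dots,1$ define

$$\alpha(u_{l-1})=\alpha(w_l(g))+gE_l,\qquad \alpha(v_{l-1})=\alpha(w_l(g+1))-(g+1)E_l,$$

where $g=g_l$. Since $2g+1\le2k-1$, induction gives $|\alpha(u_l)-\alpha(v_l)|<E_l$. The three costs (11), less the prices of their rows, are

$$(c-g)E_l-\alpha(w_l(g)),\qquad -\alpha(w_l(c)),\qquad (g+1-c)E_l-\alpha(w_l(g+1)).$$

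The minimum is attained by the first alone if $c<g$, by the first two if $c=g$, by the last two if $c=g+1$, and by the last alone if $c>g+1$. For large $B$, the tight cells in the levels are therefore exactly the positive cells of the plan, and the plan is cheapest.

These cells connect all the named rows and all the columns of the levels. Any optimal prices make them tight, and so agree with $\alpha$ on the named rows up to a constant. Such prices determine the digits $g_l$, and hence $x$. ∎

*Example.* The array below has $p=k=2$, with blanks for $B$. The bold cells carry the plan for $x=\frac52$, and the last column gives its prices.

| | 0 | 1 | 2 | 0 | 1 | 2 | $a_i$ | $\alpha_i$ |
|---|---|---|---|---|---|---|---|---|
| $u_0$ | **0** | **4** | 8 | | | | $x$ | 2 |
| $v_0$ | 0 | −4 | **−8** | | | | $4-x$ | −7 |
| $u_1$ | 0 | | **0** | **0** | **1** | 2 | 2 | 1 |
| $v_1$ | | **0** | | 0 | −1 | **−2** | 2 | −2 |
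| $u_2$ | | | | 0 | **0** | **0** | 1 | 0 |
| $b_j$ | 2 | 2 | 2 | 1 | 1 | 1 | | |

Two adjustments complete the construction. First add to the data a small positive rational vector, independent of $x$, which keeps the totals equal and makes the data nondegenerate at every test value. They are then nondegenerate for all but finitely many $x$. Lemma 3 remains true, since there are finitely many sets of tight cells and each inequality $\max F>0$ survives a small perturbation.

Next take optimal prices for $x=\frac12$. These may be taken integral, since their tight graph is connected. Replace $d_{ij}$ by $d_{ij}-\alpha_i-\beta_j$, which merely translates all price vectors. The new costs are nonnegative integers with a zero in each row and column, and the starting prices (7) are optimal for $x=\frac12$.

For any set of admissible cells, $F(I)$ is now an affine function of $x$ with slope

$$[u_0\in I]-[v_0\in I],\tag{12}$$

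where brackets denote $1$ or $0$ according as the statement holds or fails. This divides the sets $I$ into three classes. Within a class, their order by the value of $F$ is independent of $x$.

THEOREM 2. *Under* (10), *there is an $m$ by $n$ matrix of nonnegative integer costs on which every cut rule needs at least $p\log_3k$ flow problems for some nondegenerate data. For a randomized rule, the same bound holds for the expected number. With suitable $p,k$, the bound is at least $\frac1{32}\log_2V$ when $3\le m\le n$, and at least $\lfloor n/4\rfloor$ when $m=n\ge4$.*

*Proof.* A nonempty cut is the unique best set of its class. If the empty cut occurs for some $x$, the best value in the class of slope zero is $0$, and that class never supplies a nonempty cut. Each flow problem thus has at most three different cuts over all the test values.

A deterministic rule is therefore described by a ternary tree. By Lemma 3, different test values end at different leaves. If $T(x)$ is the number of flow problems used, then $\sum_x3^{-T(x)}\le1$. By convexity, the mean of $T(x)$ over the $k^p$ test values is at least $p\log_3k$. For a randomized rule this holds for every outcome of its random choices, so some $x$ has at least this expectation.

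If $3\le m\le n$, take $p=\lfloor m/3\rfloor$ and $k=\lfloor n/p\rfloor-1$. Then (10) holds, $m\le5p$, and $k\ge\max(2,n/m)$. Hence

$$V\le(2en/m)^m\le k^{4m}\le k^{20p},$$

and $20\log_23<32$. If $m=n\ge4$, take $p=\lfloor n/4\rfloor$ and $k=3$. ∎

Call a price rule *ascending* if, for all nondegenerate data, $\Phi$ never decreases from one flow problem to the next. The method of Ford and Fulkerson is ascending (**6**, Lemma 3).

THEOREM 3. *On the matrix of Theorem 2, every deterministic ascending price rule which starts from* (7) *needs at least $k^p$ flow problems for some nondegenerate data.*

*Proof.* The values of $x$ for which given prices are optimal are defined by the inequalities $F(I)\le0$. They form a closed interval, possibly empty, which contains at most one test value.

Run the rule with $x^*=k^p-\frac12$, obtaining prices $\alpha^1,\alpha^2,\dots$. We show by induction that the intervals of $\alpha^1,\dots,\alpha^t$ are nonempty, and that their largest right end $\theta_t$ is less than $t+\frac12$. This holds for $t=1$, since the first interval contains $\frac12$.

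Assume it for $t$, and suppose the rule has not finished, so that $\theta_t<x^*$. For each $s\le t$, all values of $F$ at $\alpha^s$ are nonpositive for some $x\le\theta_t$. For $x>\theta_t$ the maximum is positive, so it is attained in the class of slope $1$. It follows that the first $t$ cuts, and hence also $\alpha^{t+1}$, are the same for all $x\in(\theta_t,x^*]$ giving nondegenerate data.

For all these $x$ the ascending property gives $\Phi(\alpha^{t+1})\ge\Phi(\alpha^s)$, $s\le t$. Let $x$ decrease to $\theta_t$ through rational values. Since one of the $\alpha^s$ is optimal at $\theta_t$, so is $\alpha^{t+1}$. Its interval cannot contain both $t+\frac12$ and $t+\frac32$, and the induction is complete.

If the rule finishes at step $t$, then $x^*=\theta_t<t+\frac12$, whence $t\ge k^p$. ∎

**4. Sharp bounds for price rules.** For the last two theorems we choose the data gradually while the rule runs, in the manner of the resisting oracles of (**11**). The shipments chosen first will be large enough to conceal those chosen later.

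A *list* is a sequence of cells $(i_1,j_1),\dots,(i_L,j_L)$ in distinct columns, in which every row occurs, and which are all tight for some one price vector $\alpha^*$. From a list and a distinguished row $z$ we form data in three steps, with $\epsilon=1/(4m)$.

(i) Ship $3^{L-l}$ units in cell $(i_l,j_l)$, and take the row and column sums.

(ii) Move $\epsilon$ units of supply from each other row to row $z$.

(iii) Make the data positive, rational and nondegenerate, with equal totals, by changes whose absolute values sum to less than $\epsilon/2$.

Now fix any prices $\alpha$, and an initial *segment* of the list, consisting of its first $L_0$ cells. Put

$$e_l(I)=[i_l\in I]-[j_l\in N(I)],\qquad F_0(I)=\sum_{l\le L_0}3^{L-l}e_l(I).\tag{13}$$

Thus $F_0$ is the function (4) for the shipments of the segment alone. It has a least maximizer $I_0$.

Say that row $i$ is *pinned* if the segment contains a cell $(i,j)$ and a slack cell $(i',j')$ such that columns $j$ and $j'$ have the same tight rows at $\alpha$. The two cells may coincide. In particular, a row with a slack cell in the segment is pinned.

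LEMMA 4. *Suppose that $z$, and every row occurring in the list after the segment, is pinned. Then the cut at $\alpha$ is $I_0$, and it is nonempty.*

*Proof.* Let $I$ be any maximizer of $F_0$, and put $Y=I\setminus I_0$. We first show that $Y$ contains no pinned row. For this purpose, supplies and demands are those of the segment.

Representations in base $3$ with digits $-1,0,1$ are unique, so $e_l(I)=e_l(I_0)$ for $l\le L_0$. Since $I_0\subseteq I$, this means

$$i_l\in Y\iff j_l\in N(I)\setminus N(I_0)\qquad(l\le L_0).\tag{14}$$

Let $J$ be the set of these columns $j_l$. Its demand equals the supply of $Y$. For $Y'\subseteq Y$, the inequality $F_0(I_0\cup Y')\le F_0(I_0)$ says that the supply of $Y'$ is at most the demand of $N(Y')\cap J$. By the minimal cut theorem, there is a plan from $Y$ to $J$ on cells tight at $\alpha$.

The shipments of the segment in the rows $Y$ form another plan from $Y$ to $J$. This plan is cheapest, being tight at $\alpha^*$. By (6), all its cells are tight at $\alpha$ as well.

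Suppose now that $i\in Y$ is pinned by $(i,j)$ and $(i',j')$. By (14), column $j$ lies in $N(I)\setminus N(I_0)$. So does $j'$, which has the same tight rows. Then $i'\in Y$ by (14), so $(i',j')$ is tight, a contradiction.

It follows that $I_0\ne\emptyset$. Otherwise the set of all rows would also maximize $F_0$, and the corresponding $Y$ would contain $z$.

After step (i) we have $F=F_0+F_1$, where $F_1$ is the sum over $l>L_0$. The values of $F_0$ are multiples of $3^{L-L_0}$, and two values of $F_1$ differ by at most $3^{L-L_0}-1$. Hence $F(I)\le F(I_0)-1$ whenever $I$ does not maximize $F_0$. If $I$ does maximize $F_0$, then $I\setminus I_0$ contains no row of a later cell, so $F_1(I)\le F_1(I_0)$.

Step (ii) adds $\epsilon(m[z\in I]-|I|)$ to $F(I)$, an amount less than $\frac14$ in absolute value. The sets which do not maximize $F_0$ therefore stay at least $\frac12$ below $I_0$. Each other maximizer of $F_0$ is obtained from $I_0$ by adding rows different from $z$, and so now lies at least $\epsilon$ below $I_0$. Step (iii) changes every value by less than $\epsilon/2$, and leaves $I_0$ the unique maximizer. ∎

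THEOREM 4. *If $n\ge m(m-1)$, there is an $m$ by $n$ matrix of nonnegative integer costs on which every deterministic price rule needs at least*

$$1+(m-1)\left\lfloor\log_2\frac{n}{m(m-1)}\right\rfloor\tag{15}$$

*flow problems for some nondegenerate data.*

Since $V\le n^{m-1}$, the bound of Theorem 1 exceeds (15) by at most $(m-1)(1+2\log_2m)$.

*Proof.* Let $q$ be the integer part in (15), and put $K=2^q$ and $H_t=(4K+1)^{m-1-t}$. For $1\le t<i\le m$ and $1\le g\le2K$, take a column $(t,i,g)$ whose cost in row $h$ is

$$\begin{cases}0&(h\le t),\\ 2gH_t&(h=i),\\ (2g+1)H_t&(h>t,\ h\ne i).\end{cases}$$

This uses $Km(m-1)\le n$ columns. Any others have cost zero.

Each choice of $c_1,\dots,c_{m-1}\in\{1,\dots,K\}$ gives a list in $m-1$ stages, with $z=m$. Stage $t$ consists, for $i=t+1,\dots,m$ in turn, of the two cells

$$\bigl(i,\,(t,i,2c_t-1)\bigr),\qquad \bigl(t,\,(t,i,2c_t)\bigr).\tag{16}$$

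To verify that this is a list, choose $\alpha^*$ with $\alpha^*_{t+1}-\alpha^*_t=(4c_t-2)H_t$. These prices increase with the row number. As $4K\sum_{s>t}H_s<H_t$, they satisfy

$$(4c_t-2)H_t\le\alpha^*_i-\alpha^*_t\le(4c_t-1)H_t\qquad(i>t).$$

In the first column of (16), cost less price is thus at most $-\alpha^*_t$ in row $i$, and at least $-\alpha^*_t$ in every other row. In the second it equals $-\alpha^*_t$ in row $t$, and is no smaller elsewhere. Both cells are tight.

Suppose $c_1,\dots,c_{t-1}$ have been fixed, and the rule proposes $\alpha$. Put

$$\mu=\max_{h>t}\alpha_h-\max_{h\le t}\alpha_h.$$

Call a value $c$ *large* if $\mu<(4c-2)H_t$, and *small* if $\mu>(4c+1)H_t$. At most one value is neither. Take the first $t$ stages as the segment.

If $c_t$ is large, the tight rows of each column in (16) are those of greatest price among $1,\dots,t$. The first cell of (16) is then slack, so every row $i>t$ is pinned.

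If $c_t$ is small, both columns in (16) have as their tight rows those $h>t$ which minimize $H_t[h\ne i]-\alpha_h$. The second cell of (16) is then slack, and again every row $i>t$ is pinned.

Later stages use only rows beyond $t$, so Lemma 4 applies in both cases. Moreover, the description of the tight rows shows that $F_0$ is one and the same function for all large $c_t$, and likewise for all small $c_t$. Each of the two kinds thus produces a single nonempty cut, whatever $c_{t+1},\dots,c_{m-1}$ may be.

If $2^s$ values of $c_t$ remain, with $s\ge1$, then at least $2^{s-1}$ are of one kind. Retain that many and report their cut. After $q$ flow problems, fix $c_t$ as the remaining value and pass to the next stage. For the data of the final list, all $(m-1)q$ reported cuts are correct and nonempty. At least one more flow problem is needed. ∎

THEOREM 5. *Let $C$ be a positive integer. For integer costs between $0$ and $C$, the method of* (**6**) *uses at most $C+1$ flow problems. There is a $C+1$ by $(C+1)^2$ matrix with entries $0,1,C$ on which every deterministic price rule needs at least $C+1$ for some nondegenerate data.*

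*Proof.* The first statement follows by a standard argument. In that method each flow starts from the preceding one, and its row and column sums never decrease. Choose a row $i$ and a column $j$ whose sums still fall short in the last incomplete flow. At every change of prices, $i$ was labelled and $j$ was not. The nonnegative integer $d_{ij}-\alpha_i-\beta_j$, initially at most $C$, therefore fell at every change. Hence there are at most $C$ changes.

For the second statement let $m=C+1$, and take a column $(h,i)$ for each ordered pair of rows. Its cost is $0$ in row $h$, $1$ in row $i$ if $i\ne h$, and $C$ in all other rows.

An ordering $\pi_1,\dots,\pi_m$ of the rows gives a list in $C$ stages, with $z=\pi_m$. Stage $t$ consists of the cells

$$\bigl(i,\,(\pi_t,i)\bigr),\qquad i\notin\{\pi_1,\dots,\pi_{t-1}\},\tag{17}$$

in increasing order of $i$. Every row occurs in the first stage. To check tightness, put $\alpha^*(\pi_s)=s-1$. In the cell (17) with $i=\pi_s$, cost less price is $1-t$ if $s=t$, and $2-s\le1-t$ if $s>t$. In row $\pi_t$ of the same column it is $1-t\le0$, and in the remaining rows it is nonnegative. Thus all the cells (17) are tight at $\alpha^*$.

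When the rule proposes its $t$th price vector $\alpha$, where $t\le C$, let $\pi_t$ be a row of greatest price among those not yet chosen. Every row $i$ still unchosen satisfies

$$1-\alpha_i>-\alpha_{\pi_t}.$$

Its cell (17) is therefore slack, and it is pinned by the first $t$ stages. These rows include $z$ and all rows of later stages, however the ordering is completed. By Lemma 4, the cut is nonempty and is determined by $\alpha$ and $\pi_1,\dots,\pi_t$. Report this cut and continue.

For the data of the final ordering, the first $C$ cuts are the reported ones. None is empty, so the rule needs at least $C+1$ flow problems. ∎
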